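# A Complexity Trichotomy for Cyclic Pattern Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cyclic pattern kernel of Horváth, Gärtner, and Wrobel compares two labeled graphs by counting the cyclic and tree patterns they share. It is NP-hard in general, and the known algorithms are efficient only when the graphs have few cyclic patterns. We determine the complexity of exact and approximate evaluation on every minor-closed class of graphs. There are three cases, distinguished by three explicit families of graphs. In the first, the kernel is computable in polynomial time. In the second, it is #P-complete but has a fully polynomial randomized approximation scheme. In the third, it is #P-hard, and deciding whether it is nonzero is NP-complete. In particular, exact evaluation is hard already for outerplanar graphs, approximation is possible for treewidth two, and approximation within any factor is hard for planar graphs of pathwidth three. All lower bounds use only two labels.

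**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** graph kernels, graph minors, approximate counting

## 1. INTRODUCTION

A kernel method can learn from molecules or other graph-structured instances only if its kernel can be evaluated efficiently. The *cyclic pattern kernel* of Horváth, Gärtner, and Wrobel [8] takes all simple cycles of a graph into account. Its authors proved that computing it is NP-hard [8, Proposition 1], and gave an algorithm for graphs with few simple cycles.

These results leave a wide gap. The hardness proof uses the Hamiltonian cycle problem, which is easy on graphs of bounded treewidth. Yet even outerplanar graphs can have exponentially many cyclic patterns. One may therefore hope that, on structurally simple graphs, the common patterns can be counted or estimated without being listed.

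In this paper, we settle both questions for all graph classes closed under minors. For exact evaluation, listing is optimal in a strong sense: either the class has polynomially many simple cycles, or the kernel is #P-hard. For approximate evaluation, one can go much further. We give an approximation scheme for every class that excludes two kinds of ladders, and prove that approximation is NP-hard on every other class. The scheme rests on a structural result: without these ladders, polynomially many vertex sets suffice to separate every arc of every cycle from the rest of that cycle.

Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 states the classification, proves the lower bounds, and then develops the algorithms. Section 5 closes with open problems.

## 2. PRELIMINARIES

### 2.1 Graphs

Graphs are finite, simple, and undirected. Paths and cycles are simple, and *disjoint* means vertex-disjoint. In a labeled graph, a function $\lambda$ assigns a letter of an alphabet $\Sigma$ to each vertex and edge. The *word* of a path $v_1\ldots v_\ell$ is $\lambda(v_1)\lambda(v_1v_2)\lambda(v_2)\cdots\lambda(v_\ell)$. For a cycle $v_1\ldots v_\ell$, we append $\lambda(v_\ell v_1)$.

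**Necklaces and Ladders** A *tip* on an edge is a new vertex adjacent to both ends of that edge. The *necklace* $N_k$, $k\ge3$, is a cycle of length $k$ with a tip on every edge. Now take two disjoint paths $a_0\ldots a_k$ and $b_0\ldots b_k$, called *rails*.

- The *crossed ladder* $X_k$ is obtained by adding the *diagonals* $a_{i-1}b_i$ and $b_{i-1}a_i$ for $1\le i\le k$.
- The *bow-tie ladder* $B_k$ is obtained by adding, for $1\le i\le k$, a *hub* adjacent to $a_{i-1},a_i,b_{i-1},b_i$.

Necklaces are outerplanar, and both ladders are planar with pathwidth at most three. Each family is increasing in the minor order. Moreover, $N_k$ is a minor of $B_{k+2}$: contract the path from $a_1$ to $a_{k+1}$ through the first hub, the other rail, and the last hub.

**Treewidth** We use three standard facts.

- **(F1)** The graphs excluding a fixed planar minor have bounded treewidth [15].
- **(F2)** If a family of subtrees of a tree $T$ has no $K$ pairwise disjoint members, then fewer than $K$ nodes meet all members [15]. Closing these nodes under least common ancestors gives a set $Z$ of at most $2K$ nodes such that each component of $T-Z$ has at most two neighbors in $Z$ [4].
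- **(F3)** A fixed monadic second-order formula, with quantifiers over vertex and edge sets, can be evaluated in polynomial time on graphs of bounded treewidth [2].

### 2.2 Cyclic Pattern Kernels

The *pattern* of a cycle is its lexicographically least word over all starting vertices and both directions. Let $\mathcal C(G)$ be the set of patterns of the cycles of $G$. Let $\mathcal T(G)$ be the set of isomorphism types of the labeled trees in the forest formed by the bridges of $G$. The kernel of [8] is

$$k_{\mathrm{CP}}(G,H)=|\mathcal C(G)\cap\mathcal C(H)|+|\mathcal T(G)\cap\mathcal T(H)|.$$

The second term is computable in polynomial time [8] and vanishes for bridgeless graphs.

For a class $\mathcal K$ of unlabeled graphs, $\mathrm{CPK}(\mathcal K)$ is the problem of computing $k_{\mathrm{CP}}(G,H)$ for two arbitrarily labeled members of $\mathcal K$. The alphabet is part of the input, and #P-hardness refers to polynomial-time Turing reductions. A *fully polynomial randomized approximation scheme* (FPRAS) achieves relative error $\varepsilon\in(0,1)$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

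## 3. RELATED RESULTS

Besides the results mentioned above, [8] shows that cyclic patterns cannot be listed in output-polynomial time unless P = NP. Its Example 2, which has exponentially many patterns, is built around a crossed ladder. The closest later work is by Horváth [7], who computes the kernel on graphs of bounded treewidth in time polynomial in the graph size and the number of cyclic patterns. Our lower bounds show that the dependence on this number cannot be removed unless P = NP.

Ding [3] characterized the minor-closed classes with polynomially many cycles. The cycle bound behind part (a) of our theorem is a statement of this kind, and we claim no novelty for it. We include a proof because it follows from the argument needed for part (b).

Approximation schemes are known for counting the words of a given length accepted by a nondeterministic automaton [1] or generated by a context-free grammar [12]. Recent schemes use unbiased weighted samples and a second-moment analysis [16, 17], as ours does. They do not apply directly here, since we must enforce that cycles are simple and then intersect two languages.

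We also borrow several techniques. Pruning partial solutions with a separating family follows the work on representative families [5], whose counting counterpart appears in [10]. There, the families have size exponential in the solution size. Our sampling probabilities follow the principle of sensitivity sampling [9]. Lemma 4 adapts the classical idea of letting two context-free languages check alternate steps of a computation [6]. Proposition 6 starts from an encoding in the style of grid tiling [11].

## 4. THE COMPLEXITY OF CYCLIC PATTERN KERNELS

### 4.1 The Trichotomy

**THEOREM 1.** *Let $\mathcal K$ be a minor-closed class of graphs.*

*(a) If $\mathcal K$ omits some necklace and some crossed ladder, then its graphs have polynomially many cycles, and $\mathrm{CPK}(\mathcal K)$ is solvable in polynomial time.*

*(b) If $\mathcal K$ contains all necklaces, but omits some crossed ladder and some bow-tie ladder, then $\mathrm{CPK}(\mathcal K)$ is #P-complete and has an FPRAS. Whether the kernel is nonzero can be decided in polynomial time.*

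*(c) If $\mathcal K$ contains all crossed ladders or all bow-tie ladders, then $\mathrm{CPK}(\mathcal K)$ is #P-hard, and deciding whether the kernel is nonzero is NP-complete.*

*All hardness statements hold for $\Sigma=\{0,1\}$.*

Since $N_k$ is a minor of $B_{k+2}$, exactly one case applies to each class. In case (c), no randomized polynomial-time algorithm approximates the kernel within any multiplicative factor unless NP = RP.

**EXAMPLE 2.** Both $X_3$ and $B_3$ have a $K_4$ minor. Hence the outerplanar graphs and the graphs of treewidth at most two fall under (b). For each fixed $c$, so do the graphs whose treewidth can be reduced to at most two by deleting $c$ vertices, since long ladders have many disjoint $K_4$ minors. The planar graphs of pathwidth at most three fall under (c).

Two labels are necessary for the lower bounds. With one label, an $n$-vertex graph has fewer than $n$ cyclic patterns, so the algorithm of [7] is polynomial for bounded treewidth.

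### 4.2 Computing the Kernel: Hard Cases

Throughout this subsection, $\Sigma=\{0,1\}$.

**PROPOSITION 3.** *Computing $k_{\mathrm{CP}}$ is #P-hard on subgraphs of necklaces with maximum degree three.*

**PROOF.** We reduce from counting vertex covers, which is #P-hard [13]. Let $F$ have vertex set $[q]=\{1,\ldots,q\}$ and edges $e_1,\ldots,e_p$, where $p\ge1$. Put $D=2q+6$, and for $S\subseteq[q]$ let

$$I(S)=\{0,2,D\}\cup\{2v+2:v\in S\}.$$

Take a cycle whose edges are indexed by $\mathbb Z_{3Dp}$. To obtain $G$, put tips on the edges in $I([q])$, and then delete the edges $0,2,D$. To obtain $H$, put tips on the edges in

$$I=\bigcup_{j=1}^p\bigl(3Dj+I([q]\setminus e_j)\bigr).$$

Tips get label 1, and all other vertices and all edges get label 0. Both graphs are bridgeless. They have maximum degree three because all tip positions are even.

The triangles contribute one common pattern. Every other cycle goes around the necklace and is determined by its set of tips. In $G$, these sets are exactly the sets $I(S)$. In $H$, they are all subsets of $I$. Two such cycles have the same pattern if and only if their sets are related by a map $x\mapsto c\pm x$.

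Suppose such a map sends $I(S)$ into $I$. Different members of the union defining $I$ are at distance at least $2D$. Thus the image lies in one member, and $\{0,D\}$ goes to its two extreme points. A reflection would send 2 to offset $D-2$, which carries no tip. The map is therefore a translation by some $3Dj$, and $S\cap e_j=\emptyset$. The same reasoning shows that different sets $S$ give different patterns.

Hence $S$ gives a common pattern exactly when it is not a vertex cover. The number of vertex covers of $F$ is $2^q+1-k_{\mathrm{CP}}(G,H)$. □

**Strips** The two ladder reductions use labeled graphs with an upper and a lower rail, both directed from left to right. An *X-strip* is a crossed ladder from which some pairs of diagonals have been deleted. A *B-strip* is obtained by putting tips on distinct edges of two rails, and then identifying some upper tips with lower tips, in an order-preserving way, to form hubs. In both cases we require that the four rail ends have label 0 and that no path has five consecutive vertices labeled 1.

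A *traversal* of a strip $S$ consists of two disjoint paths, one joining the ends of the upper rail and one joining the ends of the lower rail. Let $R(S)$ be the set of pairs (upper word, lower word) of traversals.

In an X-strip, each layer $\{a_i,b_i\}$ separates left from right, so each path uses exactly one vertex of every layer. In a B-strip, the two left neighbors of a hub form such a separator, and so do its two right neighbors. Only one path can use the hub, and the other must take a rail edge. Thus the paths stay on their own rails apart from detours through tips and hubs. Any choice of detours that uses each hub at most once is possible.

Given strips $S_1,\ldots,S_m$ and words $w_0,w_m$, a *chain* is a sequence $w_0,w_1,\ldots,w_m$ with $(w_{j-1},w_j)\in R(S_j)$ for all $j$. We assume that $w_0$ and $w_m$ are words of paths obeying the above requirements on labels.

**LEMMA 4.** *Let $S_1,\ldots,S_m$, $m\ge2$, be strips of the same kind. Suppose no odd-numbered strip shares a cyclic pattern with an even-numbered strip. Then one can construct in polynomial time labeled minors $G,H$ of a ladder of that kind such that $k_{\mathrm{CP}}(G,H)$ is the number of chains.*

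**PROOF.** For $0\le j\le m+2$, let the *marker* $M_j$ be a path of $j+5$ vertices labeled 1. Join the left ends of $M_0,M_1$ to a new vertex labeled 0, and the right ends of $M_{m+1},M_{m+2}$ to another. For $0\le j\le m$, *row* $j$ is the gap between the right end of $M_j$ and the left end of $M_{j+2}$.

To obtain $G$, insert each odd-numbered strip $S_j$ by four new edges, with its upper rail in row $j-1$ and its lower rail in row $j$. To obtain $H$, do the same with the even-numbered strips. Each of rows $0$ and $m$ remains empty in exactly one graph. Fill it there with a path spelling $w_0$ or $w_m$, respectively. All edges not yet labeled get label 0.

Each graph consists of two long rails, through the even and the odd markers, closed at both ends and with the strips placed one after another. It is bridgeless. It arises from a sufficiently long ladder by deletions and contractions, with the two ends of the ladder used to close the rails.

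A cycle that meets a marker contains all of it. Its pattern reveals its markers as the maximal runs of at least five vertices labeled 1. A cycle without markers lies in one strip, so every common pattern contains a marker.

For $0\le i\le m+1$, an edge of $M_i$ and an edge of $M_{i+1}$ form an edge cut, in $G$ if $i$ is even and in $H$ if $i$ is odd. A cycle of that graph contains both markers or neither. Hence every common pattern contains all markers.

A cycle with such a pattern meets each strip $S_j$ of its graph in two disjoint paths that pair up the four rail ends. The two left ends are not paired, since the cycle would then miss $M_{j+1}$. Nor is the upper left end paired with the lower right end. That would make $M_{j-1}$ and $M_{j+2}$ consecutive markers, whereas in the other graph every path between them meets a third marker. So the two paths form a traversal, and the words in the rows form a chain.

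Conversely, each chain gives a common pattern, from which the chain can be read off. □

**PROPOSITION 5.** *From a Boolean circuit one can construct in polynomial time labeled minors $G,H$ of a crossed ladder such that $k_{\mathrm{CP}}(G,H)$ is its number of satisfying assignments.*

**PROOF.** We simulate a program with $r$ one-bit registers. All strips have layers $0,\ldots,8r+4$. The vertices of layer $t$ have label 0 if $t\equiv0,1\pmod4$, and label 1 otherwise. *Column* $t$ joins layers $t$ and $t+1$, and is *crossed* if its diagonals are present.

Number the rails 0 and 1. In the *data column* $8i-4$, $1\le i\le r$, the edge on rail $g$ has label $g$. Edges outside data columns have label 0. We identify the word of a traversing path with its vector $x\in\{0,1\}^r$ of data labels.

In an even-numbered strip, cross the columns $8i+2$, $0\le i\le r$. The upper path can choose its rail independently at each data column, so this strip complements $x$. In an odd-numbered strip, cross the columns $8i$, $0\le i\le r$. Then choose a register $i$ and a function $\varphi:\{0,1\}^2\to\{0,1\}$, and make one of two modifications.

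- *Free:* cross column $8i-4$ and label its edge from rail $g$ to rail $g'$ by $\varphi(g,g')$.
- *Tied* ($1<i<r$): do the same, and also uncross columns $8i-8$ and $8i$.

Write $\varphi^*(g,g')=1-\varphi(1-g,1-g')$. An odd strip followed by an even strip acts as follows. It chooses $g,g'$ with $x_i=\varphi(g,g')$, replaces $x_i$ by $\varphi^*(g,g')$, and preserves all other registers. In the free version the choice is arbitrary. In the tied version $(g,g')=(x_{i-1},x_{i+1})$.

The free step with $\varphi=\vee$ replaces $x_i$ by any bit that is at most $x_i$. The free step with $\varphi=0$ requires $x_i=0$ and sets it to 1. Thus the sequence $\vee,0$ resets a register to 1, and the sequence $\vee,0,\vee$ guesses a new value for it. A guess followed by the tied step with $\varphi=\psi^*$ performs the assignment $x_i:=\psi(x_{i-1},x_{i+1})$. In each of these sequences, the intermediate vectors are determined by the first and the last.

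Take $r$ odd, store data in the even registers, and use the odd ones as scratch space. Two assignments overwrite either of two neighboring data registers by any function of both. Three exclusive-or operations swap them, so any two values can be brought together.

The program starts with all registers equal to 1. It guesses the circuit inputs, evaluates each gate into a spare register, requires the negated output to be 0, and resets all registers. It has polynomial length. Its chains from $1^r$ to $1^r$ correspond bijectively to the satisfying assignments.

It remains to check the hypothesis of Lemma 4. A leftmost vertex of a cycle has both its neighbors on the cycle in the next layer, so the column between them is crossed. In an odd strip, these three vertices all have label 0. In an even strip, no path has three consecutive vertices labeled 0. □

**PROPOSITION 6.** *Deciding whether $k_{\mathrm{CP}}(G,H)>0$ is NP-hard for labeled minors of bow-tie ladders.*

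**PROOF.** We reduce from 3-colorability of a graph $F$ on $[q]$, $q\ge2$. Introduce variables $z_{ij}$, $i,j\in[q]$, whose values are pairs of colors. Require $z_{ij}$ to agree with $z_{i,j+1}$ in the first component and with $z_{i+1,j}$ in the second, whenever these variables exist. Require its components to be equal if $i=j$, and different if $ij$ is an edge. This system is solvable exactly when $F$ is 3-colorable.

Rename the nine values $0,\ldots,8$. All requirements can be expressed by *conflicts*, each forbidding one combination $z=d$, $z'=d'$ for two variables adjacent in the grid.

Put $z_{ij}$ on *level* $i+j-1$, and order each level by $i$. Adjacent variables lie on consecutive levels, and their first indices form a pair $(i,i)$ or $(i,i+1)$. We can therefore list the conflicts between two levels so that both variables advance monotonically. For each variable, number its conflicts with the previous level in this order, and separately its conflicts with the next level.

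Strip $S_{2\ell-1}$ will represent level $\ell$, and $S_{2\ell}$ the conflicts between levels $\ell$ and $\ell+1$. Thus $m=4q-3$. As in Lemma 4, the rails of $S_j$ belong to rows $j-1$ and $j$, and an edge belongs to the row of the rail it touches. An edge with an end labeled 1 is labeled by its row number modulo 2. All other edges get label 0. It now suffices to describe vertex labels. Each rail has one section per variable of the relevant level, followed by a final 0.

*Odd strips.* The section of a variable is

$$\underline{0^9}\,(1\,0^9)^c\,\underline{0^9}\,11.$$

Here $c$ is its number of conflicts with the previous level on the upper rail, and with the next level on the lower rail. Join the first underlined parts of the two rails by eight hubs labeled 0, one per edge. Do the same for the second underlined parts. A path using $e$ hubs of the first group and $e'$ of the second reads

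$$0^{9+e}(1\,0^9)^c\,0^{9+e'}11.$$

We call $e$ its *shift*.

*Even strips.* In the same row, the section of this variable is $0^{9c+26}11$. Put a tip labeled 1 on each edge between two of its zeros, and number these tips $1,2,\ldots$ from the left.

Consider a conflict $z=d$, $z'=d'$ with $z$ on the earlier level. Suppose it has number $h$ at $z$ and number $h'$ at $z'$. Identify tip $9h+8-d$ of the section of $z$ on the upper rail with tip $9h'+d'$ of the section of $z'$ on the lower rail. These identifications involve distinct tips and preserve the order. Finally, let $w_0$ and $w_m$ have vertex labels $0^{26}110$.

In a chain, the factors $11$ delimit the sections. Counting zeros gives $e+e'=8$ in every section. If a variable has upper shift $e$ and lower shift $f$, its two groups of hubs give

$$e+f\le8,\qquad(8-e)+(8-f)\le8.$$

Hence $f=8-e$. Every such pair of shifts is realizable in the odd strip, and we regard $e$ as the value of the variable.

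A section with shift $e$ forces the path in the even strip to use precisely the tips $9h+e$, $1\le h\le c$. The two paths in that strip thus need the same hub exactly when the corresponding forbidden combination occurs. So a chain exists if and only if the system is solvable.

To apply Lemma 4, observe that a cycle in an even strip is either a triangle containing a vertex labeled 1, or changes rails at a hub. In the latter case it has a vertex labeled 1 between two differently labeled edges. Neither occurs in an odd strip. □

### 4.3 Graphs without Long Ladders

A family $\mathcal W$ of vertex sets of $G$ is *separating* if, for every cycle $C$ and every subpath $P$ of $C$ with at least two vertices, some $W\in\mathcal W$ satisfies

$$W\cap V(C)=V(P).$$

We will construct a separating family of polynomial size when both ladders are excluded. We first consider two paths.

Fix distinct vertices $a,a',b,b'$ of a graph $F$. A *linkage* is a pair $(P,Q)$ of disjoint paths from $a$ to $a'$ and from $b$ to $b'$. It has a *bow tie* if some component of $F-V(P\cup Q)$ has at least two neighbors on each path. It has a *cross* if there are disjoint paths from $x$ to $y'$ and from $y$ to $x'$, with interiors outside $P\cup Q$, where $x$ strictly precedes $x'$ on $P$ and $y$ strictly precedes $y'$ on $Q$.

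**LEMMA 7.** *Suppose no linkage has a cross or a bow tie. If $(P,Q)$ and $(P',Q')$ are linkages, then so is $(P',Q)$.*

**PROOF.** Let $\Gamma$ be the bipartite graph whose edges are the linkages. First suppose that $(P,Q)$, $(P,Q')$, and $(P',Q')$ are linkages, and that $P'$ and $Q$ share a vertex $v$. Then $v\notin P\cup Q'$. Following $P'$ from $v$ in both directions, we reach two distinct vertices of $P$ without meeting $Q'$. Following $Q$, we reach two distinct vertices of $Q'$ without meeting $P$. This gives a bow tie for $(P,Q')$, a contradiction. Hence every component of $\Gamma$ is complete bipartite.

It remains to show that any two linkages $(P,Q)$ and $(P',Q')$ lie in one component. This is clear if $P=P'$ or $Q=Q'$. Otherwise, let $x$ be the last vertex of the longest common initial segment of $P$ and $P'$. Let $u$ be the next vertex of $P'$ that lies on $P\cup Q$. Define $y$ and $v$ in the same way for $Q$ and $Q'$.

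If $u\in Q$ and $v\in P$, then $u$ comes after $y$ and $v$ after $x$, because $P'$ and $Q'$ are disjoint. This is a cross. By symmetry, we may therefore assume $u\in P$. Replacing $P[x,u]$ by $P'[x,u]$ gives a linkage with the same second path and a longer common initial segment. Repeating this step proves the claim. □

Now fix a cycle $C$ of $G$ and distinct vertices $s,t$ dividing it into arcs $P$ and $Q$. Fix also an integer $\beta\ge1$. A *region* is a connected set $U\subseteq V(G)\setminus\{s,t\}$ with at most $\beta$ neighbors outside $U$. Regions are *independent* if they are pairwise disjoint and no edge joins two of them.

A *run* of $U$ is a maximal subpath of $C$ inside $U$. There are at most $\beta$ runs. A *rerouting* in $U$ replaces each run by a nonempty path in $G[U]$ so that the result is again a cycle. A region is *flexible* if some rerouting changes a run. It is *mixing* if, in some rerouting, the replacement of a run on $P$ contains a vertex of $Q$.

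**LEMMA 8.** *For all $\beta,h$ there is a $K$ with the following property. Among any $K$ independent regions meeting $C$, there are $U_1,\ldots,U_h$ and at most $\beta$ disjoint subpaths $T^p$ of $C$, called tracks, such that:*

1. *each $T^p$, suitably directed, contains disjoint subpaths $R^p_1,\ldots,R^p_h$ of positive length, in this order;*
2. *each run of $U_i$ lies in the interior of some $R^p_i$.*

**PROOF.** We may assume $h\ge\beta$. Number the edges of $C$ starting at $s$. For region $i$, let $x^i_1<\cdots<x^i_d$ be the edges of $C$ with exactly one end in it. Here $d\le2\beta$ is even, and different regions have no such edge in common. By Ramsey's theorem, we can select $2h+1$ regions with the same $d$ such that, for $i<j$, the truth of $x^i_\alpha<x^j_\gamma$ depends only on $\alpha,\gamma$.

For fixed $\alpha<d$, the intervals $[x^i_\alpha,x^i_{\alpha+1}]$ are then disjoint and increasing in $i$, disjoint and decreasing in $i$, or pairwise intersecting. In the last case, call $\alpha$ a *break*. At a break, $x^i_\alpha<x^j_{\alpha+1}$ for all $i,j$. An odd $\alpha$ is never a break, because its $i$th interval consists of edges incident with region $i$.

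The breaks divide $1,\ldots,d$ into at most $\beta$ groups, which occupy successive parts of $C$. Each group $\alpha,\ldots,\gamma$ starts at an odd index and ends at an even one. Within a group all directions agree, since consecutive intervals share an end. If the direction is increasing, then

$$x^1_\gamma<x^2_{\gamma-1}<\cdots<x^{1+\gamma-\alpha}_\alpha.$$

By the choice of the regions, $x^i_\gamma<x^j_\alpha$ follows for all $i<j$. The decreasing case is symmetric.

Thus the subpaths with edge intervals $[x^i_\alpha,x^i_\gamma]$ are edge-disjoint and monotonically ordered. Keep the regions with even $i$. Each of their subpaths is flanked by discarded ones. For each group, take as its track the subpath of $C-s$ spanned by the retained subpaths. □

**LEMMA 9.** *For all $k\ge3$ and $\beta$ there is a $K$ such that the following holds. If $G$ has no $X_k$ or $B_k$ minor, then there are no $K$ independent mixing regions. If $G$ also has no $N_k$ minor, then there are no $K$ independent flexible regions.*

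**PROOF.** Suppose otherwise, and apply Lemma 8 with $h=12k\beta^3+k$. Call the paths $R^p_i$ the *pieces* of $i$. For each $i$, fix a rerouting witnessing that $U_i$ is mixing or flexible, respectively. It replaces the pieces of $i$ by disjoint paths $\widetilde R^p_i$ with the same ends.

The union of the old and new pieces of $i$ meets $C$ only in the old pieces of $i$, and its other vertices lie in $U_i$. These unions are disjoint for different $i$.

Call $i$ *tangled* if $\widetilde R^p_i$ meets $R^q_i$ for some $p\ne q$. In that case, consider the connected graph

$$F_i=R^p_i\cup\widetilde R^p_i\cup R^q_i\cup\widetilde R^q_i.$$

If $F_i$ meets a third piece, then some piece of $i$ is joined to two others by paths of $F_i$ with interiors outside $C$. Record the three tracks involved, noting which is the middle one. Otherwise, by Lemma 7, some linkage of $F_i$ between the ends of $R^p_i$ and $R^q_i$ has a cross or a bow tie. Record $p$, $q$, and which of the two occurs.

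There are at most $3\beta^3$ possible records. Suppose $4k$ indices have the same one.

If the record has two tracks, substitute the linkages into these tracks. We obtain two disjoint paths with $k$ successive crosses or $k$ successive bow ties. These contract to $X_k$ or $B_k$.

If the record has three tracks, divide the indices into $k$ consecutive quadruples. For each quadruple, contract the part of the middle track spanning its four pieces to one vertex. The first two indices connect this vertex to one of the other tracks, and the last two connect it to the remaining track. This gives a $B_k$ minor.

Both outcomes are excluded, so at least $k$ indices are not tangled.

If no piece of $i$ contains $t$, each of its pieces lies within $P$ or within $Q$, because the tracks constructed above avoid $s$. A mixing region with this property is tangled. In the mixing case, therefore, at most one index is not tangled, a contradiction.

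In the flexible case, an index that is not tangled has some $\widetilde R^p_i\ne R^p_i$ meeting $C$ only in $R^p_i$. This path contains a subpath with both ends on $R^p_i$ and with no other vertex and no edge on $C$. Together with a part of $R^p_i$, it forms a cycle of length at least three. We contract $k$ of these disjoint cycles to triangles, and contract the parts of $C$ between them, to obtain $N_k$. □

**PROPOSITION 10.** *Fix $k\ge3$. For graphs with no $X_k$ or $B_k$ minor, a separating family can be computed in polynomial time. If $N_k$ is excluded as well, the number of cycles is polynomially bounded.*

**PROOF.** By (F1), the treewidth is at most a constant $\tau$. Put $\beta=2\tau+4$, take $K$ from Lemma 9, and let $c=2K(\tau+1)+2$.

Fix $C,s,t,P,Q$ as above, and a tree decomposition of $G-\{s,t\}$ of width at most $\tau$. The bags meeting a region form a subtree, and disjoint subtrees belong to independent regions. By Lemma 9, we can apply (F2) to the subtrees of the mixing regions. Let $Y$ consist of $s$, $t$, and the bags at the resulting nodes.

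Then $|Y|\le c$, and $Y$ meets every mixing region. Each component of $G-Y$ has all its neighbors in $\{s,t\}$ and at most two bags. It is therefore a region, and it is not mixing.

The *trace* of a directed cycle through $s$ is obtained by listing its vertices from $s$ and replacing each maximal stretch outside $Y$ by the name of its component in $G-Y$. A trace has at most $2c$ entries. Direct $C$ so that $P$ comes first. Let $W$ be the union of the vertex sets of the arcs from $s$ to $t$, over all cycles $C'$ with the same trace as $C$.

Clearly $V(P)\subseteq W$. Consider the arc of such a cycle $C'$. Its vertices in $Y$ are those of $P$. For any component $U$ of $G-Y$, replacing the runs of $C$ in $U$ by the corresponding runs of $C'$ is a rerouting. Since $U$ is not mixing, the arc contains no vertex of $Q\cap U$. Hence $W\cap V(C)=V(P)$.

The set $W$ depends only on $Y$, $t$, and the trace. In an $n$-vertex graph there are $n^{O(c)}$ candidates for these data, and we try all of them. Membership of a vertex in $W$ asserts the existence of at most $c$ disjoint paths in prescribed components, with ends adjacent to prescribed vertices of $Y$, such that the vertex lies on the resulting arc. This is expressed by one of finitely many monadic second-order formulas, so (F3) computes $W$.

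If $N_k$ is also excluded, choose $Y$ to meet all flexible regions instead. The same replacement argument shows that $C$ is the only cycle with its trace. Thus there are $n^{O(c)}$ cycles. □

### 4.4 Approximating the Kernel

Let $G,H$ be labeled graphs with at most $n$ vertices each, given with separating families $\mathcal W_G,\mathcal W_H$. These families count as part of the input in this subsection.

Fix $3\le\ell\le n$. A *match* is a pair of cycles $v_1\ldots v_\ell$ in $G$ and $v'_1\ldots v'_\ell$ in $H$ with the same word. A *state* is a tuple $\rho=(s,t,W,s',t',W')$ with $s,t\in V(G)$, $W\in\mathcal W_G$, $s',t'\in V(H)$, and $W'\in\mathcal W_H$. Let $\Lambda$ be the number of states.

A match *has state $\rho$ at $i$* if

$$v_1=s,\qquad v_i=t,\qquad W\cap\{v_1,\ldots,v_\ell\}=\{v_1,\ldots,v_i\},$$

and the corresponding conditions hold in $H$. Every match has at least one state at each $i\in\{2,\ldots,\ell\}$. Two $i$-vertex paths with the same word *fit* $\rho$ if they run from $s$ to $t$ inside $W$ and from $s'$ to $t'$ inside $W'$. These definitions give the following exchange property.

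**(E)** If a match has state $\rho$ at $i$, then replacing its initial $i$-vertex paths by any pair that fits $\rho$ yields a match.

**LEMMA 11.** *Suppose we are given a word $u$ and, for each position $j$, sets of admissible choices for $v_j$ and $v'_j$. One can decide in polynomial time whether some match has only admissible vertices and a word beginning with $u$.*

**PROOF.** For $i=2,\ldots,\ell$, maintain pairs of $i$-vertex paths that have the same word and obey the restrictions so far. Start with all such pairs for $i=2$. To pass to $i+1$, keep for each state one pair that fits it, if there is one. Then extend the kept pairs by one vertex in all permitted ways. At $i=\ell$, test the closing edges. At most $\Lambda$ pairs are kept in each step.

Suppose a current pair extends to a solution, and let $\rho$ be a state of that solution at $i$. The pair fits $\rho$, so some pair fitting $\rho$ is kept. By (E), the kept pair also extends to a solution. Thus the algorithm finds a solution whenever one exists. □

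Let $L$ be the set of words of matches. For $w\in L$, let $\theta(w)$ be the reciprocal of the number of distinct words of a cycle spelling $w$. Then $1/(2\ell)\le\theta(w)\le1$, and

$$c_\ell=\sum_{w\in L}\theta(w)$$

is the number of common patterns of cycles of length $\ell$. For any word $u$, put

$$f(u)=\sum_{z:\,uz\in L}\theta(uz).$$

Split the words of the matches having state $\rho$ at $i$ after letter $2i-1$. Let $\mathrm{Pre}_{i,\rho}$ and $\mathrm{Suf}_{i,\rho}$ be the resulting sets of prefixes and suffixes. By (E), for every $2\le i\le\ell$,

$$L=\bigcup_\rho\mathrm{Pre}_{i,\rho}\,\mathrm{Suf}_{i,\rho}.\tag{1}$$

Lemma 11 decides membership in $L$ and in each $\mathrm{Pre}_{i,\rho}$. In particular, $f(u)$ is computable in polynomial time when $|u|=2\ell-1$.

Algorithm 1 stores a set of prefixes with positive weights $\omega$. We write $\omega(A)$ for the total weight of the stored words in $A$.

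---

**Algorithm 1** SAMPLING COMMON PATTERNS

**Require:** $G,H$, separating families, a length $\ell$, and an integer $J\ge1$
**Ensure:** an unbiased estimate of $c_\ell$

1. Store every letter $u\in\Sigma$ with weight 1.
2. For $i=2,\ldots,\ell$:
   - (a) Replace each stored $u$ by all words $uy$, $y\in\Sigma^2$, each with weight $\omega(u)$.
   - (b) For all stored $u$, compute $\eta(u)=\sum_{\rho:\,u\in\mathrm{Pre}_{i,\rho}}\omega(u)/\omega(\mathrm{Pre}_{i,\rho})$. Discard $u$ if $\eta(u)=0$.
   - (c) Let $p(u)$ be the least number in $\{1,\frac12,\frac14,\ldots\}$ that is at least $\min\{1,J\eta(u)\}$.
   - (d) Keep each $u$ independently with probability $p(u)$. If it is kept, divide its weight by $p(u)$.
3. Return $\sum_u\omega(u)f(u)$.

---

**PROPOSITION 12.** *For graphs given with separating families, $k_{\mathrm{CP}}$ has an FPRAS.*

**PROOF.** We follow the quantity $Z=\sum_u\omega(u)f(u)$, which initially equals $c_\ell$. Step (a) does not change it. Neither does step (b), since $\eta(u)=0$ implies $f(u)=0$ by (1). Step (d) preserves its conditional expectation.

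Condition on the weights before step (d). By (1), each $u\in\mathrm{Pre}_{i,\rho}$ has $f(u)\ge|\mathrm{Suf}_{i,\rho}|/(2\ell)$. Therefore

$$\omega(\mathrm{Pre}_{i,\rho})\,|\mathrm{Suf}_{i,\rho}|\le2\ell Z.$$

Using (1) again, we get

$$\omega(u)f(u)\le\omega(u)\sum_{\rho:\,u\in\mathrm{Pre}_{i,\rho}}|\mathrm{Suf}_{i,\rho}|\le2\ell Z\,\eta(u).$$

If $p(u)<1$, then $p(u)\ge J\eta(u)$. The conditional variance of the new value of $Z$ is thus at most

$$\sum_{u:\,p(u)<1}\frac{(\omega(u)f(u))^2}{J\eta(u)}\le\frac{2\ell}{J}Z^2.$$

So the output has expectation $c_\ell$ and second moment at most $(1+2n/J)^n c_\ell^2$. For $J=\lceil40n^2/\varepsilon^2\rceil$, its variance is at most $(e^{\varepsilon^2/20}-1)c_\ell^2\le\varepsilon^2c_\ell^2/10$.

Run the algorithm independently for all $\ell$, and add the outputs and the exact tree term. By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability at most $1/10$.

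For the running time, note that $\sum_u\eta(u)\le\Lambda$ and $p(u)\le2J\eta(u)$. Each round therefore keeps at most $2J\Lambda$ words in expectation. Abort if the total over all rounds and lengths exceeds $20J\Lambda n^2$. By Markov's inequality, this happens with probability at most $1/10$.

All weights are powers of two and at least 1. Since $\eta(u)$ is at least $\omega(u)$ divided by the total weight, a new weight is at most the total weight before step (d). Hence the largest weight grows by at most a polynomial factor per round. All numbers have polynomial bit length, and the sampling needs only fair coins. The algorithm runs in polynomial time and succeeds with probability at least $4/5$. □

**PROOF OF THEOREM 1.** In case (a), the class omits $N_k$, $X_k$, and $B_k$ for some $k$. Proposition 10 bounds the number of cycles. They can be listed in time polynomial in their number and the graph size [14], and the kernel is then computed as in [8].

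In case (b), Propositions 10 and 12 give the FPRAS, and Lemma 11 gives the test for a nonzero value. That lemma also decides whether a given word is a common cyclic pattern, so the kernel belongs to #P. Hardness follows from Proposition 3.

In case (c), a nonzero value is certified by a match or a common tree pattern. If $\mathcal K$ contains all crossed ladders, Proposition 5 gives both hardness claims. If it contains all bow-tie ladders, it also contains all necklaces, and Propositions 3 and 6 apply. □

## 5. CONCLUSION AND FUTURE WORK

We have located the limits of exact and approximate evaluation of the cyclic pattern kernel on minor-closed classes. Necklaces and crossed ladders are the only obstacles to exact evaluation. Crossed ladders and bow-tie ladders are the only obstacles to approximation. Between these limits lie the outerplanar and series-parallel graphs, where the kernel can be approximated even though the pattern sets may be exponentially large.

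The exponents in Proposition 10 come from Ramsey's theorem, and we make no claim about practical running times. It would be useful to know whether the exponent of the approximation scheme can be made independent of the excluded ladders. Another open problem is the corresponding classification for classes closed only under topological minors, which include the classes of bounded degree.
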